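# The Complexity of Pushdown Model Checking for All Fragments of the Interval Temporal Logic HS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model checking (MC) problem for Halpern and Shoham's interval temporal logic HS over pushdown systems with labelled control states, under the state-based semantics. We determine its combined complexity for each of the 4096 fragments of HS, both when intervals are labelled by regular expressions and under the homogeneity assumption. The problem is TOWER-complete exactly when the fragment can extend an interval at both ends. This includes the single modality $\bar D$, as well as the fragments $A\bar AB\bar B\bar E$ and $A\bar AE\bar B\bar E$, which are in $\mathrm{AEXP_{pol}}$ over finite structures. With regular expressions, every other fragment is complete for EXPTIME, EXPSPACE, 2EXPTIME, 2EXPSPACE or 3EXPTIME, according to a syntactic criterion. Under homogeneity, the same classes and coNP occur. All lower bounds hold for visibly pushdown systems.

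## 1 Introduction

Model checking (MC) asks whether the behaviours of a system satisfy a temporal specification. Interval temporal logics evaluate specifications on stretches of a computation. The reference logic is Halpern and Shoham's HS [14], whose twelve modalities correspond to the possible relative positions of two distinct intervals.

In the *state-based semantics* of Molinari et al. [16], the intervals are the finite paths of a Kripke structure, and time branches in both directions. Two labellings are in use. Under *homogeneity*, a proposition letter is true on a path when it is true in all its states. More generally, following Lomuscio and Michaliszyn [15], atomic formulas may be regular expressions.

Over finite structures, MC is decidable for both labellings [4, 16], and much work has gone into the complexity of fragments. Bozzelli, Molinari, Montanari and Peron [3] proved that $A\bar AB\bar B\bar E$ and $A\bar AE\bar B\bar E$ with regular expressions are complete for $\mathrm{AEXP_{pol}}$, that is, exponential time with polynomially many alternations. Under homogeneity, the logics $D$, $BD$ and $DE$ admit polynomial-space decision procedures [5, 7], and satisfiability for $BE$ is EXPSPACE-complete [11].

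The conclusions of [3] propose extending this analysis to visibly pushdown systems, which model recursive programs. Bozzelli, Montanari and Peron [6] later proved decidability over these systems, under homogeneity and for an extension of HS, by a non-elementary automata construction. To our knowledge, it was not known which fragments of HS have an elementary pushdown MC problem, or what their complexities are.

We answer both questions for every fragment and both labellings (Theorem 2). Table 1 gives examples.

**Table 1.** Complexity of pushdown MC. Every entry is a completeness result.

| Fragments | Homogeneity | Regular expressions |
|---|---|---|
| $\bar D$, $\bar B\bar E$, $O\bar O$, $A\bar AB\bar B\bar E$, full HS | TOWER | TOWER |
| $ABD$, $\bar AO$, $A\bar ABE\bar B$ | 3EXPTIME | 3EXPTIME |
| $AD$, $D\bar B$ | 2EXPTIME | 3EXPTIME |
| $AB$, $A\bar AB\bar B$ | 2EXPTIME | 2EXPTIME |
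| $BEL$ | 2EXPSPACE | 2EXPSPACE |
| $O$, $E\bar B$, $DL$ | EXPSPACE | 2EXPSPACE |
| $A$, $L$, $\bar B$, $B\bar B$, $A\bar A\bar B$ | EXPSPACE | EXPSPACE |
| $BE$ | 2EXPTIME | 2EXPTIME |
| $D$, $BD$, $DE$ | EXPTIME | 2EXPTIME |
| Prop, $B$, $E$ | coNP | EXPTIME |

Recursion changes the relative difficulty of the fragments. Over finite homogeneous structures, $\bar B\bar E$ is in PSPACE and $BE$ is EXPSPACE-hard (see [3]). Over pushdown systems, $\bar B\bar E$ is non-elementary and $BE$ is in 2EXPTIME.

The proofs build on several earlier ideas. The bound on descriptors in Section 3 is related to the bound on overlapping witnesses in [11], and its homogeneous refinement uses a contraction in the style of [5, 7]. Annotating stacks with automaton states comes from [12]. The division between space and time classes parallels Walukiewicz's results for EF and CTL [20]. Our reductions use nested counters [19] and the technique of storing a computation on the stack and inspecting it along side branches [2, 20]. Finally, Göller and Lin [13] showed that EF is non-elementary on products of two pushdown systems. We reproduce this phenomenon with the two ends of an interval.

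Section 2 gives the definitions and states the classification. Section 3 bounds the information that must be kept about a trace, and Section 4 derives the upper bounds. Sections 5 and 6 prove the lower bounds.

## 2 Preliminaries

We write $k$-EXPTIME and $k$-EXPSPACE for $k$-fold exponential time and space. TOWER consists of the problems solvable in time bounded by a tower of exponentials of elementary height [18]. Hardness refers to elementary reductions for TOWER, and to polynomial-time reductions otherwise.

### 2.1 Pushdown systems and regular expressions

A *pushdown system* (PDS) is a tuple $\mathcal P=(AP,Q,\Gamma,\Delta,\mu,q_0)$. Here $AP$, $Q$ and $\Gamma$ are finite sets of proposition letters, (control) states and stack symbols, $\mu:Q\to2^{AP}$ is a labelling, and $q_0\in Q$. The set $\Delta$ consists of transitions $(q,o,q')$, where $o$ is *skip*, *push* $\gamma$, *pop* $\gamma$, or a test that the stack is empty. Forgetting $o$ gives the *control graph*. Reachability of a state from a given configuration is decidable in polynomial time [1].

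The Kripke structure of $\mathcal P$ consists of all *configurations* $(q,w)\in Q\times\Gamma^*$, with the top of the stack on the right. The label of $(q,w)$ is $\mu(q)$. A *trace* is a non-empty finite path $\rho$ of configurations, with endpoints $\mathrm{fst}(\rho)$ and $\mathrm{lst}(\rho)$. It is *initial* if it starts in $(q_0,\varepsilon)$.

A PDS is *visibly pushdown* if each state is labelled as a call, return or internal state, and its outgoing transitions are, respectively, pushes, pops or emptiness tests, and skips.

Regular expressions are built from propositional formulas over $AP$ and denote languages over $2^{AP}$. An expression $r$ has a nondeterministic finite automaton (NFA) with at most $2|r|$ states.

### 2.2 The interval temporal logic HS

We use the following relations between traces, where $u$ and $v$ range over non-empty sequences.

| Relation | Condition |
|---|---|
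| $\rho\,A\,\rho'$ | $\mathrm{lst}(\rho)=\mathrm{fst}(\rho')$ |
| $\rho\,L\,\rho'$ | $\mathrm{fst}(\rho')$ is reachable from $\mathrm{lst}(\rho)$ in at least one step |
| $\rho\,B\,\rho'$ | $\rho=\rho'v$ |
| $\rho\,E\,\rho'$ | $\rho=u\rho'$ |
| $\rho\,D\,\rho'$ | $\rho=u\rho'v$ |
| $\rho\,O\,\rho'$ | $\rho=u\sigma$ and $\rho'=\sigma v$, with $\sigma$ of length at least 2 |

The inverse of $X$ is written $\bar X$. Formulas are built from atoms using $\neg$, $\wedge$ and the twelve modalities $\langle X\rangle$. We have $\rho\models\langle X\rangle\psi$ if $\rho'\models\psi$ for some $\rho'$ with $\rho\,X\,\rho'$.

*With regular expressions*, an atom is an expression $r$, and it holds on $\rho$ if the label sequence of $\rho$ matches $r$. *Under homogeneity*, an atom is a letter $p$, with the meaning of $p^*$. The MC problem asks, given $\mathcal P$ and $\varphi$, whether all initial traces satisfy $\varphi$. Formula size counts all symbols, including those of the expressions.

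A *fragment* is given by a set of modalities, and Prop is the fragment with none. We use the equivalences
$$\langle D\rangle\psi\equiv\langle B\rangle\langle E\rangle\psi,\qquad
\langle O\rangle\psi\equiv\langle E\rangle(\langle E\rangle\top\wedge\langle\bar B\rangle\psi),\qquad
\langle\bar D\rangle\psi\equiv\langle\bar B\rangle\langle\bar E\rangle\psi. \tag{1}$$

The *reverse* of a PDS reverses all transitions and exchanges pushes with pops. The *mirror* of a formula or fragment reverses the expressions and exchanges $A$ with $\bar A$, $L$ with $\bar L$, $B$ with $E$, $\bar B$ with $\bar E$, and $O$ with $\bar O$. Truth is preserved when we reverse the system and the trace and mirror the formula.

### 2.3 The classification

There are four basic *moves* on a trace: shortening it on the right ($b$) or on the left ($e$), and extending it on the right ($\bar b$) or on the left ($\bar e$). We assign moves to modalities as follows.

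| $B$ | $E$ | $\bar B$ | $\bar E$ | $D$ | $O$ | $\bar O$ | $\bar D$ | $A,\bar A,L,\bar L$ |
|---|---|---|---|---|---|---|---|---|
| $b$ | $e$ | $\bar b$ | $\bar e$ | $b,e$ | $e,\bar b$ | $b,\bar e$ | $\bar b,\bar e$ | none |

Let $M(F)$ be the set of moves of the modalities of $F$. Let $G$ be the fragment $AL\bar LED\bar BO$.

**Definition 1.** A fragment $F$ is *expanding* if $\bar b,\bar e\in M(F)$. A non-expanding fragment is

- *linear* if $F\subseteq BDE$;
- *probing* if $A\in F$ and $b\in M(F)$, or $\bar A\in F$ and $e\in M(F)$, or $|M(F)|=3$;
- *plain* otherwise.

Its *degree* is 1 if $M(F)\subseteq\{b,\bar b\}$ or $M(F)\subseteq\{e,\bar e\}$. Under homogeneity, the degree is also 1 if $F$ is contained in $G$ or in its mirror. In all other cases the degree is 2.

Informally, a probing fragment can launch a separate test from every configuration along a trace.

**Theorem 2.** *With regular expressions and under homogeneity, pushdown MC is TOWER-complete for every expanding fragment. For a non-expanding fragment of degree $k$, it is*

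1. *$k$-EXPTIME-complete if the fragment is linear;*
2. *$k$-EXPSPACE-complete if the fragment is plain;*
3. *$(k+1)$-EXPTIME-complete if the fragment is probing.*

*The only exceptions are Prop, $B$ and $E$ under homogeneity, which are coNP-complete. All lower bounds hold for visibly pushdown systems.*

Hence there are exactly two maximal fragments with an elementary MC problem: $A\bar AL\bar LBED\bar BO$ and its mirror. Both are 3EXPTIME-complete for either labelling.

## 3 Small descriptors for non-expanding fragments

An MC instance is negative iff $\langle A\rangle\neg\varphi$ holds at $(q_0,\varepsilon)$. Our algorithms evaluate both this formula and $\langle\bar A\rangle\neg\varphi$, so we may replace a fragment by its mirror.

Fix a non-expanding fragment $F$ of degree $k$. We may assume that $\bar e\notin M(F)$. If $k=1$, we may further assume that either $e\notin M(F)$, or the labelling is homogeneous and $F\subseteq G$. Let $\varphi$ be a formula of $F$ in which $D$ and $O$ have been eliminated by (1), and let $n=|\varphi|$.

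**Definition 3 (Descriptor).** For a subformula $\psi$ and a trace $\rho$, the *descriptor* $d_\psi(\rho)$ is defined as follows.

| $\psi$ | $d_\psi(\rho)$ |
|---|---|
| an expression $r$ | the set of states reached by its NFA on the labels of $\rho$ |
| a letter $p$, $\langle\bar A\rangle\theta$, $\langle\bar L\rangle\theta$ | the truth value of $\psi$ on $\rho$ |
| $\langle A\rangle\theta$, $\langle L\rangle\theta$ | a constant |
| $\neg\theta$, $\langle\bar B\rangle\theta$ | $d_\theta(\rho)$ |
| $\theta\wedge\theta'$ | $(d_\theta(\rho),d_{\theta'}(\rho))$ |
| $\langle B\rangle\theta$ | $d_\theta(\rho)$, paired with the truth value of $\psi$ on $\rho$ |
| $\langle E\rangle\theta$ | $\{d_\theta(\sigma):\sigma\text{ is a proper suffix of }\rho\}$ |

**Proposition 4.** *There is a bound $K\ge2^n$, $k$-fold exponential in a polynomial of $n$, with the following property. For each subformula $\psi$, one can list in time $K$ a set $\mathcal D_\psi$ containing all descriptors $d_\psi(\rho)$.*

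*Proof.* If $\langle E\rangle$ does not occur, a descriptor has $O(n)$ bits.

In general, let $W_\psi$ be the maximum number of values taken by $d_\psi$ on the suffixes of a single trace, including the trace itself. We claim that $W_\psi\le4^{|\psi|}$. This is clear for the first three rows of the definition. The fourth row preserves the bound, conjunction multiplies the bounds, and $\langle B\rangle$ at most doubles it. As $\sigma$ ranges over the suffixes of one trace, the sets $d_{\langle E\rangle\theta}(\sigma)$ form a chain of subsets of a set of size at most $W_\theta$. Thus $W_{\langle E\rangle\theta}\le W_\theta+1$, which proves the claim.

Every set occurring inside a descriptor therefore has at most $4^n$ elements. A descriptor has $2^{O(n^2)}$ bits, which settles degree 2.

It remains to treat $G$ under homogeneity. Here $\langle\bar A\rangle$ does not occur, and $\langle B\rangle$ occurs only in the combination $\langle B\rangle\langle E\rangle$. Let the *type* of a trace record the truth values of the letters, the $\langle\bar L\rangle$-subformulas and the $\langle B\rangle\langle E\rangle$-subformulas. The *profile* of $\rho$ lists the types of its suffixes by increasing length. By Definition 3, the profile determines $d_\psi(\rho)$.

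Each recorded truth value changes at most once along the profile. Hence the profile has at most $n+1$ maximal blocks of equal types. If $\psi$ has $\langle E\rangle$-depth $h$, induction on $\psi$ shows that $d_\psi$ is constant within each block from position $h+1$ onwards. The same induction shows that deleting the positions after the first $n+1$ in each block preserves the descriptors at all remaining positions. So $d_\psi(\rho)$ is determined by this *capped profile*, and can be computed from it in exponential time. There are $2^{O(n^2)}$ candidates for a capped profile. ∎

**Proposition 5.** *Under homogeneity, pushdown MC for Prop, $B$ and $E$ is coNP-complete.*

*Proof.* Prop is coNP-hard already over finite structures [17]. For $E$, the capped profile of a trace has polynomial length and determines the truth of $\varphi$. We guess a capped profile and check in polynomial time that it falsifies $\varphi$. A polynomial-size automaton reading from right to left recognises the state sequences with this capped profile: it tracks the current block and the capped position within it. Reversing this automaton and taking its product with $\mathcal P$ leaves a reachability problem. The case of $B$ is the same, with prefixes in place of suffixes. ∎

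## 4 Upper bounds for pushdown MC

### 4.1 Stack colourings

A *colouring* is a map $\kappa:\Gamma^*\to C$, with $C$ finite, such that $\kappa(w\gamma)$ is determined by $\kappa(w)$ and $\gamma$ through an *update function*. We require $\kappa(w)$ to reveal whether $w$ is empty.

In a *guarded PDS*, some transitions carry a condition on the colours of the stack before and after the step. A *target* is a condition on the state and the colour of a configuration.

**Lemma 6.** *Let $\mathcal R$ be a guarded PDS with a target. Let $Z(w)$ be the set of states $r$ such that the target is reachable from $(r,w)$. Then $w\mapsto(\kappa(w),Z(w))$ is a colouring. Given subroutines for $\kappa(\varepsilon)$, the update function of $\kappa$, the guards and the target, its initial value and each update can be computed*

1. *in time polynomial in $|\mathcal R|$ and $|C|$;*
2. *in space polynomial in $|\mathcal R|$ and the bit length of a colour, if no guarded transition lies on a cycle of the control graph.*

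*Proof.* We have $r\in Z(w\gamma)$ iff some run from $(r,w\gamma)$, which never pops this $\gamma$, ends either in the target or in a configuration $(r',w\gamma)$ with an enabled pop to a state of $Z(w)$. The colours along such runs are determined by $\kappa(w\gamma)$ and the symbols above it. Thus $Z(w\gamma)$ depends only on $\kappa(w)$, $Z(w)$ and $\gamma$. The set $Z(\varepsilon)$ is described in the same way, without the final pop.

For (1), keep the current colour in the state, and store the previous colour with each pushed symbol. This gives an ordinary reachability problem of polynomial size.

For (2), every run has at most $|\mathcal R|$ guarded steps. Call a run *balanced* if it ends at its initial stack height and never goes below it. An *excursion* consists of a push, a balanced run and the matching pop. The pairs of states connected by an excursion without guarded steps do not depend on the stack, and we compute them in polynomial time.

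We search nondeterministically for a balanced run, storing only its two end states and its initial colour. If the end states coincide, the search may succeed. The permitted reductions are:

- remove, from either end, one stack-preserving step or one excursion without guarded steps;
- remove an initial push and a matching final pop, and update the colour;
- split the task into two balanced runs, to be found one after the other.

Guards and emptiness tests are checked when their steps are removed. These reductions are sound. They suffice to find any balanced run even if a split is used only when both parts contain a guarded step. So at most $|\mathcal R|$ tasks need be pending at any time.

A run that never goes below its initial height is a sequence of balanced runs separated by pushes, and we guess these one at a time. The search takes polynomial space, and Savitch's theorem makes it deterministic. ∎

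### 4.2 Non-expanding fragments

We keep the assumptions of Section 3. For a configuration $c=(q,w)$, put $\hat c=(q,\kappa(w))$.

We process the subformulas from the inside out, starting with the colouring that only records emptiness. For each $\psi$ we refine the colouring and define functions $\iota_\psi,\delta_\psi,\alpha_\psi$. For every trace $\rho$ ending in $c$, and every successor $c'$ of $c$, they satisfy
$$d_\psi(c)=\iota_\psi(\hat c),\qquad
d_\psi(\rho c')=\delta_\psi(d_\psi(\rho),\hat c,\hat c'),\qquad
\rho\models\psi\iff\alpha_\psi(d_\psi(\rho),\hat c).$$

Atoms and Boolean connectives are immediate. For $\langle B\rangle\psi$, take
$$\iota(\hat c)=(\iota_\psi(\hat c),0),\qquad
\delta((x,\beta),\hat c,\hat c')=(\delta_\psi(x,\hat c,\hat c'),\ \beta\vee\alpha_\psi(x,\hat c)),\qquad
\alpha((x,\beta),\hat c)=\beta. \tag{2}$$
For $\langle E\rangle\psi$, take
$$\iota(\hat c)=\emptyset,\qquad
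\delta(S,\hat c,\hat c')=\{\delta_\psi(x,\hat c,\hat c'):x\in S\}\cup\{\iota_\psi(\hat c')\},\qquad
\alpha(S,\hat c)=\bigvee_{x\in S}\alpha_\psi(x,\hat c). \tag{3}$$

For the other modalities, form the guarded PDS $\mathcal R_\psi$ with states $Q\times\mathcal D_\psi$. It follows $\mathcal P$ and changes the second component from $x$ to $x'$ under the guard $x'=\delta_\psi(x,\hat c,\hat c')$. Define two sets of states:

- $Z^+(w)$ contains those from which, with stack $w$, a configuration satisfying $\alpha_\psi$ is reachable in at least one step.
- $Z^-(w)$ contains those that can be reached, with stack $w$, from a configuration whose descriptor component is the one given by $\iota_\psi$.

Lemma 6, applied to $\mathcal R_\psi$ and to its reverse, adds both sets to the colouring. A flag in the state enforces "at least one step". For $c=(q,w)$ we then have:

- $\langle\bar B\rangle\psi$ holds on a trace $\rho$ ending in $c$ iff $(q,d_\psi(\rho))\in Z^+(w)$.
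- $\langle A\rangle\psi$ holds on the traces ending in $c$ iff $\alpha_\psi(\iota_\psi(\hat c),\hat c)$ holds or $(q,\iota_\psi(\hat c))\in Z^+(w)$.
- $\langle\bar A\rangle\psi$ holds on the traces starting in $c$ iff $\alpha_\psi(x,\hat c)$ holds for some $(q,x)\in Z^-(w)$.

For $\langle L\rangle\psi$, apply Lemma 6 once more, to $\mathcal P$ with target $\langle A\rangle\psi$ and at least one step. For $\langle\bar L\rangle\psi$, use the reverse of $\mathcal P$ and the target $\langle\bar A\rangle\psi$. These conditions define $\alpha$ for $\bar B,A,L$, and $\iota$ for $\bar A,\bar L$. The remaining functions are inherited or trivial, by Definition 3.

**Theorem 7.** *MC for a non-expanding fragment is decidable in time $(K|\mathcal P|)^{O(1)}$ if the fragment is linear, in space $(K|\mathcal P|)^{O(1)}$ if it is plain, and in time $2^{(K|\mathcal P|)^{O(1)}}$ if it is probing.*

*Proof.* For a linear fragment, no subformula of $\varphi$ refines the colouring. Only one reachability problem, in $\mathcal R_{\neg\varphi}$ or its reverse, has to be solved.

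In general, Lemma 6 is applied $O(n)$ times, and each application adds $(K|\mathcal P|)^{O(1)}$ bits to a colour. The costs do not compound, because colours are not part of the states of $\mathcal R_\psi$. Tabulating all update functions with Lemma 6(1) gives the bound for probing fragments.

Now let $F$ be plain. After rewriting by (1), $\varphi$ belongs to one of the four fragments below. The function $\delta_\psi$ consults stack colours only through the calls to $\alpha$ in (2) and to $\iota$ in (3). Thus the step from $\rho$ to $\rho c'$ needs only the old descriptor, the new control state, and the following *advice bits*.

| Fragment | Advice bits |
|---|---|
| $A\bar AL\bar L\bar B$ | none |
| $\bar AL\bar LB\bar B$ | values of $\langle L\rangle$- and $\langle\bar B\rangle$-subformulas on $\rho$ |
| $L\bar LBE$ | values of $\langle L\rangle$-subformulas at $c$ and $\langle\bar L\rangle$-subformulas at $c'$ |
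| $AL\bar LE\bar B$ | values of $\langle\bar L\rangle$-subformulas at $c'$ |

At most $n$ bits are needed, and they are computable from $d_\psi(\rho)$, $\hat c$ and $\hat c'$. Each changes at most once as the trace grows: the bits for $L$ and $\bar B$ can only become false, and those for $\bar L$ can only become true.

We modify $\mathcal R_\psi$ so that it divides a run into at most $n+1$ segments. In each segment it updates the descriptor using one guessed advice vector. Only the first and last steps of a segment are guarded, by the condition that the guess equals the computed vector. The runs defining $Z^+$ and $Z^-$ must consist of complete segments. The state records the vector, the segment number and whether the segment is open. Hence no guarded transition lies on a cycle, and the size is still $(K|\mathcal P|)^{O(1)}$.

Start this system with the descriptor and last configuration of an actual trace. It can follow every continuation, by cutting wherever the true advice changes.

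Conversely, all guesses in a run made of complete segments are correct. A bit for $L$ or $\bar L$ is correct at both ends of its segment, and hence throughout it. For $\langle\bar B\rangle\theta$, argue by induction on its size. The component $d_\theta$ is updated using only bits for subformulas of $\theta$, so it is correct throughout the run. The guards therefore check the true value of $\langle\bar B\rangle\theta$, and monotonicity applies again.

We may thus use Lemma 6(2), computing all functions on demand. The subroutine calls have depth $O(n)$, and each level uses space $(K|\mathcal P|)^{O(1)}$. ∎

### 4.3 Full HS

**Proposition 8.** *Pushdown MC for HS with regular expressions is in TOWER.*

*Proof.* Eliminate $D,\bar D,O,\bar O$ using (1) and its mirror. For each subformula we build a colouring and a deterministic finite automaton over $Q\times C$, which accepts a coloured trace iff the trace satisfies the subformula.

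Atoms, Boolean connectives, $B$ and $E$ are handled by the closure properties of regular languages. For $A,\bar A,L,\bar L,\bar B$, use the construction preceding Theorem 7, with automaton states in place of descriptors. For $\bar E$, reverse the system and the automaton, determinise, treat $\bar B$, and reverse back. Each step costs a bounded number of exponentials, so the total cost is a tower of height $O(|\varphi|)$. ∎

## 5 Hardness of MC for non-expanding fragments

For a set $U$ of states, let $\mathrm{all}(U)$ be the homogeneous atom for a fresh letter labelling exactly $U$. Put $\mathrm{has}(U)=\neg\mathrm{all}(Q\setminus U)$. Some states *print* a symbol, and we use the symbol as a name for the set of states printing it. The other states are silent.

In all reductions, every push or pop is surrounded by skips through fresh silent states. The formulas below are unaffected by these states, and both the system and its reverse can then be labelled as visibly pushdown.

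Let $\mathrm{first}(U)$ and $\mathrm{last}(U)$ say that the first, respectively last, state lies in $U$. Both are regular expressions. Under homogeneity, $\mathrm{first}(U)$ is expressed by $\langle\bar A\rangle\mathrm{all}(U)$, and also by $\mathrm{all}(U)\vee\langle B\rangle\mathrm{all}(U)$. Symmetrically, $A$ or $E$ expresses $\mathrm{last}(U)$.

**Lemma 9.** *Up to mirroring, a non-expanding fragment $F$ of degree 2 satisfies one of the following:*

- *(I) $M(F)=\{b,e\}$, and $F$ expresses $\langle D\rangle$, $\mathrm{first}$ and $\mathrm{last}$.*
- *(II) $e,\bar b\in M(F)$, and $F$ expresses $\mathrm{first}$.*

*Proof.* Assume $\bar e\notin M(F)$. Then $M(F)$ contains $e$ and at least one of $b,\bar b$. If $M(F)=\{b,e\}$, then $F$ contains $D$, or both $B$ and $E$. It remains to obtain the tests under homogeneity. Since $F\not\subseteq G$, it contains $\bar A$ or $B$. If $M(F)=\{b,e\}$, it also contains $A$ or $E$, since it is not contained in the mirror of $G$. ∎

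### 5.1 Comparing lists of exponential length

Fix $n\ge1$. The *cell* with *key* $\beta\in\{0,1\}^n$ and *content* $a$ is the palindrome
$$(1,\beta_1)\cdots(n,\beta_n)\ a\ (n,\beta_n)\cdots(1,\beta_1).$$
A *list* consists of $2^n$ cells, one for each key, in increasing order. The bit $\beta_1$ is the most significant.

**Lemma 10.** *Read a list from either end, up to the content of some cell. The word $(1,\beta_1)\cdots(n,\beta_n)$ is a subsequence of the part read iff the cell with key $\beta$ is this cell or was read earlier.*

*Proof.* Read from the left and match greedily. By induction on $i$, the symbol $(i,\beta_i)$ is matched in the first half of the cell with key $\beta_1\cdots\beta_i0\cdots0$. Indeed, if $\beta_{i+1}=0$, the next symbol matches. Otherwise the next occurrence of $(i+1,1)$ is in the cell with key $\beta_1\cdots\beta_i10\cdots0$. For reading from the right, exchange 0 and 1. ∎

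Suppose a trace prints two lists, both forwards or both backwards. Their symbols carry superscripts 1 and 2, respectively. Define
$$m_{i,v}=\mathrm{first}((i,v)^1)\wedge\mathrm{last}((i,v)^2),\qquad
\theta_0=\top,\qquad
\theta_i=\langle D\rangle(\theta_{i-1}\wedge(m_{i,0}\vee m_{i,1})),$$
$$\mathrm{match}=\langle D\rangle(\theta_{n-1}\wedge m_{n,0})\ \oplus\ \langle D\rangle(\theta_{n-1}\wedge m_{n,1}),$$
where $\oplus$ is exclusive disjunction.

**Lemma 11.** *On a factor running from the content of a cell of the first list to the content of a cell of the second, $\mathrm{match}$ holds iff the two keys are equal.*

*Proof.* Number the cells of each list in printing order, and let the two cells have numbers $x$ and $y$. The formula $\langle D\rangle(\theta_{n-1}\wedge m_{n,v})$ asks for a key with last bit $v$ that is a subsequence on both sides, reading outwards from between the lists. By Lemma 10, this means that some cell number $z$ with $x\le z\le y$ has a key ending in $v$. Last bits alternate, so this holds for exactly one $v$ iff $x=y$. ∎

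### 5.2 Linear fragments

An auxiliary pushdown automaton is a Turing machine with a bounded work tape and an unbounded stack. By Cook's theorem [10], those with work space $S\ge\log n$ accept exactly the languages in deterministic time $2^{O(S)}$. Acceptance is therefore EXPTIME-hard for tape length $n$, and 2EXPTIME-hard for tape length $2^n$, with $n$ in unary.

**Proposition 12.** *Apart from the cases in Proposition 5, MC for a linear fragment of degree $k$ is $k$-EXPTIME-hard.*

*Proof.* The PDS prints one *row* for each machine step. Each position of a row holds the old and new tape symbols, including head information. The finite control checks that the row describes a legal step, and performs its stack operation. It also checks the initial tape, and enters a silent state *accept* after an accepting row. It starts in a silent state.

We need a formula $\mathrm{error}$ detecting that the new tape of some row differs from the old tape of the next. Then the machine accepts iff $\mathrm{has}(\mathit{accept})\to\mathrm{error}$ fails on some initial trace. Tag the symbols of successive rows cyclically with $0,1,2$. A factor that avoids tag $j+2$ and contains tags $j$ and $j+1$ meets exactly two consecutive rows.

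For $k=1$, each symbol also carries its position in $\{1,\dots,n\}$. An error is a factor avoiding tag $j+2$ that contains incompatible symbols with the same position and tags $j,j+1$. This is expressed by a regular expression of polynomial size. It is also expressed by $\langle D\rangle$ applied to a Boolean combination of $\mathrm{has}$-formulas. These two forms cover all the fragments in question.

For $k=2$, we are in case (I), and rows are printed as lists. The control checks the shape of the cells. It also checks that a row starts with key $0^n$ and ends at its first key $1^n$. Give successive cells a second cyclic tag. The following errors are then expressed by $\langle D\rangle$ and $\mathrm{has}$-formulas:

- a factor within one cell contains both $(i,0)$ and $(i,1)$;
- a factor within two consecutive cells shows all bits of both keys, and the keys are not consecutive modulo $2^n$.

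If neither occurs, all rows are lists. The remaining error is a factor that avoids row tag $j+2$, runs between incompatible contents with row tags $j$ and $j+1$, and satisfies $\mathrm{match}$ for these two tags. ∎

### 5.3 Plain and probing fragments

Let $N_1=2^n$ and $N_2=2^{2^n}$. A *tiling instance* consists of $n$ in unary, a finite set $T$ of tiles, a subset $T_\#$, relations $H_0,H_1,V\subseteq T^2$, and initial and final tiles. A word $t_0\cdots t_m$ is *coherent* if

- $t_i\in T_\#$ exactly when $N_k$ divides $i$, and
- $(t_i,t_{i+N_k})\in V$ whenever $i+N_k\le m$.

The *line problem* asks for a coherent word from the initial to the final tile whose consecutive tiles are related by $H_0$. The *tree problem* asks for a finite full binary tree, with the initial tile at the root and the final tile at all leaves. Each parent must be related to its child $i$ by $H_i$, and every branch must be coherent.

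These are forms of corridor tiling and its game version [9]. The usual encoding writes successive configurations of a Turing machine in rows of length $N_k$. For an alternating machine, the direction taken on entering a row resolves a universal choice, and $H_0,H_1$ agree elsewhere. Thus the line problem is $k$-EXPSPACE-hard, and the tree problem is $(k+1)$-EXPTIME-hard by [8].

**The generators.** The *address* of $i$ is the binary representation of $i\bmod N_k$. For $k=1$ we write it as $(1,\beta_1)\cdots(n,\beta_n)$. For $k=2$ we write it as a list whose contents are its $2^n$ bits. A stack $t_0u_0\cdots t_mu_m$ is *good* if each $u_i$ is the address of $i$ and $t_0\cdots t_m$ is coherent. Auxiliary stack symbols are ignored in this definition.

Both generators begin in a state *start* and push a bottom marker. The *line generator* pushes an $H_0$-chain from the initial to the final tile, with an arbitrary word of address symbols after each tile. It then passes through states $\mathit{test}_1,\mathit{test}_2$ by skips.

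The *tree generator* calls the following recursive procedure on the initial tile, keeping return information in auxiliary stack symbols.

1. Push the current tile $t$ and an arbitrary word of address symbols.
2. Either pass through $\mathit{test}_1,\mathit{test}_2$, which is allowed if $t$ is final, or make two recursive calls, on chosen tiles $t'_0,t'_1$ with $(t,t'_i)\in H_i$.
3. Pop the symbols pushed in step 1.

Finally it pops the bottom marker and enters a state *stop*, which has one dead-end successor.

In both cases, the instance is positive iff the generator has a complete run in which all test configurations have good stacks.

**The scanner.** Skips lead from $\mathit{test}_2$ through states $\mathit{scan}_0,\mathit{scan}_1$ into a *scanner*. It pops the stack down to the bottom marker, and never returns to the generator. A *scan* is a run from $\mathit{scan}_0$ to the final scanner state *end*.

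A generated stack fails to be good iff it has one of these faults:

- (a) Some $u_i$ is not a well-formed address, or $u_0$ is not zero, or "$t_i\in T_\#$" and "$u_i$ is zero" disagree for some $i$. For $k=1$, we also include an incorrect increment from $u_i$ to $u_{i+1}$.
- (b) For $k=2$, two cells with *equal keys*, in $u_i$ and $u_{i+1}$, violate the increment rule: a bit changes iff all less significant bits of $u_i$ are 1.
- (c) For some $i<j$, exactly one of $t_{i+1},\dots,t_j$ is in $T_\#$, the pair $(t_i,t_j)$ is not in $V$, and $u_i,u_j$ are *equal addresses*.

Except for the two italicised equalities, each fault is recognised by an NFA of polynomial size. For example, a wrong increment of an $n$-bit number, or a disagreement between the halves of a cell, is found by guessing one bit position. The scanner chooses a fault and simulates its NFA. It marks the two words that must be equal, as follows.

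To compare two $n$-bit words, it prints $\mathit{flag}(i,v)$ for each of their symbols $(i,v)$. The words differ iff the scan satisfies
$$\mathrm{diff}_1=\bigvee_{i=1}^n\big(\mathrm{has}(\mathit{flag}(i,0))\wedge\mathrm{has}(\mathit{flag}(i,1))\big).$$

To compare two lists, it prints them with superscripts 1 and 2. We need a formula $\mathrm{diff}_2$ expressing that they differ. For $k=1$, put $\mathrm{diff}_2=\bot$. In case (I), Lemma 11 allows us to take
$$\mathrm{diff}_2=\langle D\rangle\Big(\mathrm{match}\wedge\bigvee_{v\in\{0,1\}}\big(\mathrm{first}(v^1)\wedge\mathrm{last}((1-v)^2)\big)\Big).$$

In case (II), we attach a *query component* after *end*. Using skips, it chooses a key $\beta$ and prints $\mathit{key}(i,\beta_i)$ for each $i$. It then follows a chain $\mathit{pad}_1,\dots,\mathit{pad}_{n+3}$, with a loop on the last state. Choose $Y\in F\cap\{E,D,O\}$ and $X\in F\cap\{\bar B,O\}$, and put
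$$\Diamond_j\psi=\langle Y\rangle(\mathrm{has}(\mathit{pad}_j)\wedge\psi).$$
On a trace containing $\mathit{pad}_{j+1}$, this operator can advance the left endpoint to any later position of the scan. Any movement of the right endpoint stays within the padding. For $s\in\{1,2\}$, define
$$\eta^s_0=\top,\qquad
\eta^s_i=\Diamond_i\Big(\eta^s_{i-1}\wedge\bigvee_v\big(\mathrm{first}((i,v)^s)\wedge\mathrm{has}(\mathit{key}(i,v))\big)\Big),$$
$$\nu^s_v=\Diamond_{n+1}(\eta^s_n\wedge\mathrm{first}(v^s)),\qquad
\mathrm{val}^s=\Diamond_{n+2}(\nu^s_1\wedge\neg\nu^s_0),$$
$$\mathrm{diff}_2=\langle X\rangle\big(\mathrm{has}(\mathit{scan}_1)\wedge\mathrm{has}(\mathit{pad}_{n+3})\wedge(\mathrm{val}^1\oplus\mathrm{val}^2)\big).$$
By Lemma 10, the rightmost content of list $s$ at which $\eta^s_n$ holds belongs to the cell with key $\beta$. Hence $\mathrm{val}^s$ holds iff that content is 1. The outer modality chooses $\beta$ and retains both lists, so $\mathrm{diff}_2$ has the required meaning on a trace ending with the scan.

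In every case, a $\mathrm{diff}$-formula is false if the corresponding marks are absent. Put
$$\mathrm{fault}=\mathrm{has}(\mathit{scan}_0)\wedge\mathrm{has}(\mathit{end})\wedge\neg\mathrm{has}(\text{query states})\wedge\neg\mathrm{diff}_1\wedge\neg\mathrm{diff}_2.$$

**Lemma 13.** *The formula $\mathrm{fault}$ holds only on traces ending with a scan. It fails whenever the scanned stack is good. Every generated stack that is not good has a scan such that $\mathrm{fault}$ holds on all traces ending with that scan.*

*Proof.* The first claim follows from the first three conjuncts. A fault of kind (a) gives a scan without marks, which satisfies the formula. If there is no such fault, all marked words are well formed. The last two conjuncts then express exactly the equality required in (b) or (c). ∎

**Theorem 14.** *MC for a fragment $F$ of degree $k$ is $k$-EXPSPACE-hard if $F$ is plain, and $(k+1)$-EXPTIME-hard if $F$ is probing.*

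*Proof.* We produce states $p,p'$ and a formula $\psi$ such that the tiling instance is positive iff some trace from $(p,\varepsilon)$ to $(p',\varepsilon)$ satisfies $\psi$. The state $p$ has no predecessor, $p'$ lies on no cycle, and every trace from $p$ to $p'$ ends with the stack it started with.

The traces from $p$ to $p'$ are defined by
$$\chi=\mathrm{has}(p)\wedge\mathrm{has}(p')\wedge\mathrm{all}(U),$$
where $U$ is the set of states that can reach $p'$ in the control graph. The instance is thus positive iff MC fails for $\neg(\chi\wedge\psi)$ with initial state $p$. The same holds for the reversed system, the mirrored formula and initial state $p'$. Since the classes are closed under complement, it suffices to treat fragments up to mirroring.

*Plain fragments.* We may assume that $F$ contains some $X\in\{A,L,\bar B,O\}$. This is compatible with Lemma 9, because case (I) is invariant under mirroring and case (II) supplies $\bar B$ or $O$.

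Precede the line generator by a chain of three states, from $p$ to $p'$, and take
$$\psi=\langle X\rangle\big(\mathrm{has}(\mathit{start})\wedge\mathrm{has}(\mathit{test}_2)\wedge\neg\mathrm{has}(\mathit{scan}_0)\wedge\neg\langle X\rangle\mathrm{fault}\big).$$
The outer modality chooses a complete generator run ending in $\mathit{test}_2$. From there the system can only scan the current stack. Lemma 13 shows that $\psi$ holds iff a good stack can be generated.

*Probing fragments.* We may assume that $F$ expresses one of the sequences
$$\langle B\rangle\langle A\rangle,\quad
\langle D\rangle\langle A\rangle,\quad
\langle D\rangle\langle\bar B\rangle,\quad
\langle B\rangle\langle O\rangle,\quad
\langle D\rangle\langle O\rangle,\quad
\langle O\rangle\langle\bar A\rangle\langle O\rangle.$$
Indeed, up to mirroring there are four cases, again compatible with Lemma 9:

- If $M(F)\subseteq\{b,\bar b\}$, then $F$ contains $A$ and $B$.
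- If $M(F)=\{b,e\}$, then $F$ expresses $D$, and we may assume $A\in F$.
- If $M(F)=\{e,\bar b\}$, then $F$ expresses $O$ and contains $\bar A$.
- If $M(F)=\{b,e,\bar b\}$, then $F$ contains $O$ and one of $B,D$, or it contains $\bar B$ and expresses $D$.

Let $\Pi$ be such a sequence. Use the tree generator with $p=\mathit{start}$ and $p'=\mathit{stop}$, and take
$$\psi=\neg\Pi\big(\mathrm{fault}\wedge\mathrm{all}(\text{test and scanner states})\big).$$

Every trace reached by $\Pi$ contains a configuration of the generator run. If that trace uses only test and scanner states, this configuration is a test configuration, and the scan inspects its stack.

Conversely, take any scan from a visited test configuration. The modalities of $\Pi$ before the last can select a trace ending there. For $\langle D\rangle\langle\bar B\rangle$ we select that configuration alone, and before a final $\langle O\rangle$ we select a trace of length at least 3. The last modality then reaches the scan, preceded by $\mathit{test}_2$ or by $\mathit{test}_1\mathit{test}_2$. By Lemma 13, $\psi$ holds iff all tested stacks are good.

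All systems and formulas above have polynomial size. ∎

## 6 TOWER-hardness of MC for expanding fragments

Let $\mathbb V_0=\emptyset$, and let $\mathbb V_{j+1}$ be the power set of $\mathbb V_j$. We reduce from the following problem: given $n$ in unary and a first-order sentence, decide whether it holds in $(\mathbb V_n,\in)$.

This problem is TOWER-hard by the usual tableau argument. A computation of at most $|\mathbb V_j|$ steps is described by a linear order and finitely many binary relations on $\mathbb V_j$, subject to first-order conditions. These relations are elements of $\mathbb V_{j+3}$, in which $\mathbb V_j$, pairing and equality are definable.

**Theorem 15.** *MC for every expanding fragment is TOWER-hard, already under homogeneity.*

*Proof.* We first evaluate the sentence using two independent stacks, and then place these stacks at the two ends of a trace.

*Two stacks.* A *code of level $j\ge1$* is a word $[_j\,c_1\cdots c_h\,]_j$, where $h\ge0$ and the $c_i$ are codes of level $j-1$. There are no codes of level 0. A code denotes the set of the denotations of its $c_i$. Thus the codes of level $j$ denote exactly the elements of $\mathbb V_j$.

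We use three pushdown subroutines, each of size polynomial in $n$:

- *new* pushes an arbitrary code of level $n$;
- *drop* pops the topmost code of level $n$;
- *mem* exposes an arbitrary member $c_i$ of the topmost code. It pops $]_j$, and continues popping, without removing $[_j$, until it chooses to stop with $]_{j-1}$ on top.

For a subroutine $o$, let $\langle o\rangle_1\psi$ mean that some execution of $o$ on the first stack leads to a pair of stacks satisfying $\psi$. Define $\langle o\rangle_2$ and the duals $[o]_1,[o]_2$ likewise. Put $\mathrm{eq}_0=\top$ and
$$\mathrm{eq}_{j+1}=[\mathit{mem}]_1\langle\mathit{mem}\rangle_2\,\mathrm{eq}_j\ \wedge\ [\mathit{mem}]_2\langle\mathit{mem}\rangle_1\,\mathrm{eq}_j.$$
By induction and extensionality, if the topmost codes have level at most $j$, then $\mathrm{eq}_j$ holds iff they denote the same set.

Take a prenex sentence without equality, with variables $x_1,\dots,x_s$ quantified in this order. Translate $\exists x_i\,\theta$ as
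$$\langle\mathit{new}\rangle_1\langle\mathit{new}\rangle_2(\mathrm{eq}_n\wedge\theta'),$$
where $\theta'$ is the translation of $\theta$, and treat universal quantifiers dually. Both stacks then hold the same assignment. Translate $x_i\in x_j$ as
$$\langle\mathit{drop}\rangle_1^{\,s-i}\ \langle\mathit{drop}\rangle_2^{\,s-j}\ \langle\mathit{mem}\rangle_2\ \mathrm{eq}_n.$$
The resulting formula $\Psi$ has exponential size, and holds on two empty stacks iff the sentence is true.

*One trace.* Let $m$ be the modal depth of $\Psi$, and put $\pi=4m+8$. The PDS has a *spine* of states $z\in[-(m+1)\pi,(m+1)\pi]$. A skip leads from $z$ to $z+1$, except when $z\equiv\pi/2\pmod\pi$. There we insert a *station*, consisting of parallel copies of the three subroutines. For negative $z$ the copies are reversed, so that traversing the station backwards executes a subroutine.

A trace visits each spine state at most once. It ends in $z$ iff it satisfies
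$$\mathrm{to}(z)=\mathrm{has}(z)\wedge\mathrm{all}(\text{states that can reach }z\text{ in the control graph}).$$
Define $\mathrm{from}(z)$ symmetrically. A trace from spine state $l<0$ to spine state $r>0$ represents the pair consisting of its first and last stacks.

We translate each subformula $\psi$ of $\Psi$ into an HS formula $\psi^{l,r}$, commuting with the Boolean connectives. The fragment contains some $X\in\{\bar B,O,\bar D\}$. Put $\epsilon=0,1,-1$, respectively, and define
$$(\langle o\rangle_2\psi)^{l,r}=\langle X\rangle\big(\mathrm{from}(l+\epsilon)\wedge\mathrm{to}(r+\pi)\wedge\mathrm{has}(U_o)\wedge\psi^{l+\epsilon,\,r+\pi}\big).$$
Here $U_o$ is the copy of $o$ in the station between $r$ and $r+\pi$. The translation of $\langle o\rangle_1$ is symmetric, using one of $\bar E,\bar O,\bar D$.

Start with $l=-(m+1)$ and $r=m+1$. Throughout the translation $l\le-1$ and $r\ge1$, so traces have length at least 3. Both $l$ and $r$ stay within distance $2m+1$ of a multiple of $\pi$. Hence a shift by $\epsilon$ adds or removes at most one skip, and preserves the stack at that end. The other end crosses exactly one station, where it can perform any execution of $o$.

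By induction, $\psi^{l,r}$ holds on a trace from $l$ to $r$ iff $\psi$ holds on the represented pair. Take $-(m+1)$ as the initial state. Exactly one initial trace ends in $m+1$, and it represents two empty stacks. The sentence is therefore true iff the system satisfies
$$\mathrm{to}(m+1)\to\Psi^{-(m+1),\,m+1}.\qquad∎$$

The upper bounds of Theorem 2 follow from Propositions 4, 5 and 8 and Theorem 7. The lower bounds follow from Propositions 5 and 12 and Theorems 14 and 15.

## 7 Conclusions and future work

We have determined the combined complexity of state-based pushdown MC for every fragment of HS, with regular expressions and under homogeneity. The problem is non-elementary exactly when a formula can drive the stacks at the two ends of an interval independently. For the other fragments, Theorem 7 also bounds the dependence on the system: for a fixed linear, plain or probing formula, MC is in P, PSPACE or EXPTIME, respectively.

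Our atoms are regular properties of label sequences. The logic of [6] also expresses non-regular properties of calls and returns, and the classification does not cover it. A natural next question is which non-expanding fragments remain elementary when atoms are given by visibly pushdown automata.
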